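# The Price of Being Proprietary: Exact Minimax Regret for Mixtures of Black-Box Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents own model families that they cannot disclose, and a server wants to predict as well as the best ensemble that could be built by pooling them. We determine how well this can be done, for any number of agents, any Lipschitz loss, and any Lipschitz, possibly non-linear, mixing rule. If each agent has $M$ candidate models, the minimax regret over $T$ rounds is $(1+o(1))\,T\varphi(\log M/T)$ for every communication budget between a fixed polynomial in $T$ and $M^{o(1)}$. Here $\varphi(r)$ is the largest advantage over blind prediction that an ensemble can have when each member, taken alone, carries at most $r$ nats of information about the target. The same formula gives the minimax excess risk for i.i.d. data. The upper bound is attained by a Nash update in a one-round optimal transport game, and the lower bound holds for all interactive protocols.

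For the squared loss, pooling always gives regret $O(\log M)$. Without pooling, averaging an even number of agents costs $(1+o(1))\sqrt{8T\log M}$, gated mixtures of experts can cost $\Theta(T)$, and on connected output spaces only rules that use a single agent keep the pooled rate. A voting rule can be federated within a constant factor if and only if it is a weighted majority.

## 1 Introduction

Ensembles are increasingly built from models with different owners. Each owner can run and fine-tune its own model but will release little beyond predictions. Yang et al. (2025) named the task of coordinating such agents *proprietary federated learning* (PFL). They treated agents that control a linear readout on a frozen encoder, and computed a feedback Nash equilibrium of the resulting linear-quadratic game. They left the general problem open, singling out its static and non-linear versions.

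An equilibrium does not by itself say how accurate the ensemble is, and the one above is computed from the agents' encoder features. We therefore ask the underlying question directly. *How close can agents who keep their models private come to the best ensemble they could have built by pooling them?* We measure accuracy by regret against that ensemble, and we express the proprietary constraint as a limit on the number of bits an agent discloses.

**Main Contribution.** We answer this question with a formula that is sharp, including the leading constant, in both the online and the static setting (Theorem 1 and Corollary 2). No linearity or convexity is assumed of the models, the loss, or the mixing rule. The formula constrains the information that each agent *separately* has about the target. The corresponding bound for pooled models constrains their *joint* information, and this difference is the source of the price of being proprietary.

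**Secondary Contributions.** The optimal protocol is a Nash update in which each agent pays the ensemble's loss plus a private adjustment cost (Theorem 4). We obtain a necessary and sufficient condition for federating arbitrary black-box learners (Proposition 5). For two agents and the squared loss, we trace the trade-off between regret and disclosure (Theorem 7). We then evaluate the formula for averages, general regression ensembles, and voting rules (Corollaries 8–10).

**Organization of the Paper.** Section 2 defines the problem, Section 3 states the main results, and Section 4 applies them. Proofs are in Appendix A and the algorithm is in Appendix B.

### 1.1 Related Work

Yang et al. (2026) develop a mean-field version of the linear-quadratic PFL game. Earlier guarantees against a pooled benchmark rest on sufficient conditions. Ghai et al. (2022) show that the regrets of separate learners add up when the loss is jointly convex and each learner receives its linearization. Collina et al. (2025) compete with joint predictors under a weak-learning condition by exchanging predictions, building on the agreement protocols of Aaronson (2005). Bedaywi et al. (2026) weaken such conditions in Bayesian communication games. Kearns et al. (2025) and Bateni et al. (2026) study linear learners that pass predictions through a network. In the distributed experts problem (Kanade et al., 2012; Woodruff and Zhou, 2026), the losses of one common set of experts are spread over machines. To our knowledge, no earlier work characterizes the minimax regret of general mixing rules over all protocols.

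**Origins of the Techniques.** For one agent, sharp regret constants are due to Cesa-Bianchi et al. (1997), Haussler et al. (1998), and Vovk (1998). Our protocol extends the aggregating algorithm of Vovk (1990), replacing its mix loss by a multi-marginal version of the entropy-transport cost of Liero et al. (2018). Trading regret against information follows Russo and Van Roy (2016) and Lattimore and György (2021).

Our lower bound uses the product structure of transcripts, as in Bar-Yossef et al. (2004). Bounded or truncated likelihood ratios appear in the communication lower bounds of Braverman et al. (2016), Dagan and Shamir (2018), and Garg et al. (2026). We also use a moment bound of the kind proved by Bellare and Rompel (1994). Turning the gap of a relaxation into a matching hard instance is an idea familiar from Raghavendra (2008).

### 1.2 Notation and Conventions

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Relative entropy, total variation, and mutual information are $\mathrm{KL}$, $\mathrm{TV}$, and $I$. Pinsker's inequality reads $\mathrm{TV}^2\le \mathrm{KL}/2$. Throughout, $T\ge2$. Asymptotic notation refers to $T\to\infty$, with the number of agents and the losses fixed.

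## 2 The General Proprietary Federated Setting

**The Agents – Private Model Families.** Agent $i\in[N]$ owns $M_i$ candidate models with outputs in a set $\mathcal A_i$. A candidate can be any causal predictor, such as one setting of all trainable weights of a recurrent network. Thus $\log M_i$ is proportional to the number of trainable bits. In round $t$, only agent $i$ knows the *table* $x_t^i=(x_t^i(j))_{j\in[M_i]}$ of its candidates' outputs. The tables are arbitrary. For a tuple $J=(J_1,\dots,J_N)$ of candidates, write
$$x_t(J)=\big(x_t^1(J_1),\dots,x_t^N(J_N)\big)\in\mathcal A:=\mathcal A_1\times\dots\times\mathcal A_N .$$

**The Server – Competing with the Pooled Ensemble.** The server predicts $b_t\in\mathcal B$, the target $y_t\in\mathcal Y$ is revealed to everyone, and the server pays $\ell(b_t,y_t)$. The ensemble $J$ pays $L(x_t(J),y_t)$. The main case is $L(a,y)=\ell(g(a),y)$ for a *mixing rule* $g:\mathcal A\to\mathcal B$.

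We call $(\ell,L)$ the *game*. We assume that $\mathcal A_i,\mathcal B,\mathcal Y$ are compact subsets of Euclidean spaces and that $\ell$ and $L$ are Lipschitz, which is automatic for finite sets. Losses lie in $[0,1]$ unless stated otherwise. Other bounded losses are covered by rescaling.

**The Proprietary Constraint.** Before each prediction, the agents write bits on a public board. The *public record* consists of the board, the past targets, and a shared random seed. It determines who writes next, when the round ends, and the server's prediction. A bit written by agent $i$ is any measurable function of the public record and $x_1^i,\dots,x_t^i$. Agent $i$ may write at most $C_i$ bits in total, where $C_i$ is a positive integer. The minimax regret is
$$\mathcal R_T=\inf_{\text{protocols}}\ \sup_{(x_t,y_t)_{t\le T}}\Big[\mathbb E\sum_{t=1}^T\ell(b_t,y_t)-\min_J\sum_{t=1}^T L(x_t(J),y_t)\Big].$$

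In the *static* problem, the pairs $(x_t,y_t)$ are i.i.d. from an unknown law. The agents see their own tables for all $t\le T$ and the targets $y_1,\dots,y_{T-1}$. They communicate within the same budgets, and the server then predicts $y_T$ by $b$. The minimax excess risk is
$$\mathcal E_T=\inf_{\text{protocols}}\ \sup_{\text{laws}}\Big[\mathbb E\,\ell(b,y_T)-\min_J\mathbb E\,L(x_T(J),y_T)\Big].$$

**Remark (Scope of the Model).** Computation, the amount of interaction, and the content of messages are unrestricted. Messages from the server are free, since they are functions of the public record. Our lower bounds therefore cover exchanges of predictions, gradients, features, oracle answers, and encrypted data.

## 3 Main Results

Let $P$ be a finitely supported law of a triple $(U,a,Y)$, where $a\in\mathcal A$, $Y\in\mathcal Y$, and $U$ is an auxiliary variable. The ensemble's advantage over a predictor that sees only $U$ is
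$$G(P)=\mathbb E\Big[\min_{b\in\mathcal B}\mathbb E[\ell(b,Y)\mid U]\Big]-\mathbb E\,L(a,Y).$$
For $r\in[0,\infty)^N$, define
$$\Phi(r)=\sup\big\{G(P):\ I(a_i;Y\mid U)\le r_i\ \text{ for every } i\in[N]\big\}. \tag{1}$$
This function depends only on the game. For a scalar $r$, we write $\varphi(r)=\Phi(r,\dots,r)$.

**Theorem 1 (The Minimax Regret of PFL).** *For every game, $T\mathcal E_T\le\mathcal R_T$, and the following hold.*

*(a) There is a constant $c\ge1$, depending only on the game, such that if $C_i\ge T^c$ for all $i$, then*
$$\mathcal R_T\le T\,\Phi\Big(\frac{1+\log M_1}{T},\dots,\frac{1+\log M_N}{T}\Big)+c .$$
*If $\mathcal A$ and $\mathcal Y$ are finite, the additive $c$ can be dropped, and $|\mathcal A_i|\lceil\log_2(T|\mathcal A_i|+1)\rceil$ bits per round from agent $i$ suffice.*

*(b) Let $\varepsilon\in(0,1]$ and $k\in[0,\infty)^N$ satisfy*
$$(1+\varepsilon)k_i+16\,\varepsilon^{-2}\log(NT)\le\log(M_i/C_i)\qquad\text{for all } i. \tag{2}$$
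*Then*
$$T\mathcal E_T\ \ge\ T\,\Phi(k/T)-\varepsilon\sum_{i=1}^N k_i-2 .$$

Call the game *non-degenerate* if $\varphi(0)\ge0$ and $\varphi$ is not identically zero. This holds, for example, for every non-constant mixing rule with $\mathcal B=\mathcal Y$ under the squared or zero-one loss.

**Corollary 2 (Sharp Asymptotics).** *Consider a non-degenerate game with $M_i=M$, $C_i=C\ge T^c$, and $\log M\le T$.*

*(i) If $\log C=o(\log M)$, then*
$$\mathcal R_T\ \sim\ T\mathcal E_T\ \sim\ T\,\varphi\Big(\frac{\log M}{T}\Big).$$

*(ii) For each $\gamma\in(0,1)$ there is a constant $c_\gamma$ such that these three quantities agree up to constant factors whenever $M\ge T^{c_\gamma}$ and $C\le M^{1-\gamma}$.*

For models with many trainable bits, raising the budget from $T^c$ to any larger polynomial therefore does not improve even the leading constant.

The lower bound plants one tuple of candidates with joint law $P$ among decoys. If $T\,I(a_i;Y\mid U)$ is well below $\log(M_i/C_i)$, then agent $i$ has far more than $C_i$ decoys that fit the targets as well as its planted candidate. Only their relation to one another distinguishes the planted candidates, and we show that no protocol within budget can detect it.

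We next describe the optimal protocol for finite $\mathcal A$ and $\mathcal Y$. The general case follows by rounding.

### 3.1 The Optimal Server-Side Prediction

In each round, agent $i$ reports a distribution $\mu_i$ of full support on $\mathcal A_i$. The reports do not say how the agents' outputs are correlated, so the server evaluates them under their most favourable coupling. For distributions $p=(p_1,\dots,p_N)$, let
$$\mathrm{OT}_y(p)=\min\big\{\mathbb E_{a\sim\pi}L(a,y):\ \pi \text{ has marginals } p_1,\dots,p_N\big\}.$$
Given $\lambda\in(0,\infty)^N$, set
$$v(y)=\min_p\Big[\mathrm{OT}_y(p)+\sum_i\lambda_i\,\mathrm{KL}(p_i\|\mu_i)\Big], \tag{3}$$
$$\Psi(\lambda)=\sup_P\Big[G(P)-\sum_i\lambda_i\,I(a_i;Y\mid U)\Big].$$

**Proposition 3 (Server: Prediction from Marginal Reports).** *For all such reports there is a finitely supported distribution $q$ on $\mathcal B$ with*
$$\mathbb E_{b\sim q}\,\ell(b,y)\le v(y)+\Psi(\lambda)\qquad\text{for every } y\in\mathcal Y .$$

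### 3.2 The Optimal Client-Side Update

After the target $y$ is revealed, consider the game in which agent $i$ chooses a revised report $p_i$ and pays
$$\mathrm{OT}_y(p_1,\dots,p_N)+\lambda_i\,\mathrm{KL}(p_i\|\mu_i). \tag{4}$$
As in Yang et al. (2025), this is a common ensemble loss plus a private penalty on the size of the update. In Algorithm 1, agent $i$ keeps private weights $w_t^i$ on its candidates and reports the distribution of their outputs. It then multiplies each weight by the equilibrium ratio $p_i/\mu_i$, evaluated at that candidate's output.

**Theorem 4 (Agents: The Nash Update).** *The minimizer $p^y$ in (3) is unique and is a Nash equilibrium of (4). In Algorithm 1, each agent's weights are positive and sum to at most one. For every sequence, every tuple $J$, and every $0\le\tau\le T$,*
$$\sum_{t\le\tau}\big[\mathbb E\,\ell(b_t,y_t)-L(x_t(J),y_t)\big]\le\tau\Psi(\lambda)+\sum_i\lambda_i\Big(1+\log\big(M_i\,w^i_{\tau+1}(J_i)\big)\Big).$$

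Optimizing over $\lambda$ gives Theorem 1(a). In the regime of Corollary 2(i), this Nash update is thus asymptotically optimal among all protocols.

#### 3.2.1 Agents with Their Own Learning Algorithms

An agent may be unable to maintain one weight per candidate. Suppose instead that it has an arbitrary, possibly infinite, family and a black-box learner. In each round the learner outputs a distribution on $\mathcal A_i$ and then receives a cost vector in $[0,1]^{\mathcal A_i}$.

**Proposition 5 (Black-Box Federation).** *If learner $i$ has regret at most $R_i$ against its family on every sequence, then a server that sees only the learners' outputs can guarantee regret at most $T\Phi(0)+\sum_iR_i$.*

Conversely, Theorem 1(b) gives $\mathcal R_T\ge T\Phi(0)-2$ whenever $M_i\ge C_i(NT)^{16}$ for all $i$. So no-regret learners can always be federated if and only if $\Phi(0)\le0$. In words, *outputs that are each independent of the target must never combine to beat the best constant prediction.* For a jointly convex loss $\ell(g(a),y)$, the case treated by Ghai et al. (2022), this condition follows from Jensen's inequality.

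### 3.3 Trade-offs Between Model Size, Disclosure, and Regret

The lower bound does not depend on models with exponentially long descriptions.

**Proposition 6 (Small Hard Families).** *If $\mathcal A$ is finite, Theorem 1(b) holds for tables of the form $x_t^i(j)=f_i(Z_t^i,j)$. Here $Z_t^i$ is a private feature vector of $O(C_i\log M_i)$ bits and $f_i$ is a fixed, public, polynomial-time readout.*

When $\log C$ is a constant fraction of $\log M$, extra communication can improve the constant. The next theorem shows that, for two agents, the dependence on $\log(M_i/C_i)$ in Theorem 1(b) is correct.

**Theorem 7 (Two Agents: Large Budgets).** *Let $N=2$, $\mathcal B=\mathcal Y=[-1,1]$, $\ell(b,y)=(b-y)^2$, and $L(a,y)=(g(a)-y)^2$ for a Lipschitz rule $g$. There is a constant $c$ such that, whenever $T^c\le C_i\le M_i$ for $i=1,2$,*
$$\mathcal R_T\le T\,\Phi\Big(\frac{\log(M_1/C_1)+c\log T}{T},\frac{\log(M_2/C_2)+c\log T}{T}\Big)+2\log(M_1M_2)+c .$$

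## 4 Use-Cases: From Linear Mixtures to Gated and Voting Ensembles

Throughout this section, $M_i=M$ and $C_i=C\ge T^c$. Sections 4.1 and 4.2 use the squared loss with $\mathcal B=\mathcal Y=[-1,1]$. For this loss, the aggregating algorithm has regret at most $2\log n$ against any $n$ experts (Vovk, 1990, 2001). A server with pooled access thus has regret at most $2N\log M$ for *every* mixing rule.

### 4.1 Linear Mixtures

**Corollary 8 (Averaging).** *Let $N$ be even, $\mathcal A_i=[-1,1]$, and $g(a)=\frac1N\sum_ia_i$. Then $\varphi(r)\sim\sqrt{8r}$ as $r\to0$. Suppose also that $\log T=o(\log M)$ and $\log M=o(T)$.*

*(i) If $\log C=o(\log M)$, then $\mathcal R_T\sim\sqrt{8T\log M}$.*

*(ii) If $N=2$ and $C=\lceil M^\gamma\rceil$ for a fixed $\gamma\in(0,1)$, then $\mathcal R_T\sim\sqrt{8(1-\gamma)T\log M}$.*

Even plain averaging therefore loses the fast rate of the squared loss.

### 4.2 Non-Linear and Gated Mixtures

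**Corollary 9 (Trichotomy).** *Let each $\mathcal A_i$ be connected, and let $g:\mathcal A\to[-1,1]$ be Lipschitz and non-constant. In the regime of Corollary 2(ii),*
$$\mathcal R_T=\begin{cases}\Theta(\log M)&\text{if $g$ depends on only one agent,}\\ \Theta\big(\sqrt{T\log M}\big)&\text{if $g$ depends on several agents and }\varphi(0)=0,\\ \Theta(T)&\text{if }\varphi(0)>0.\end{cases}$$

Two standard architectures fall in the last case. Let $\sigma$ and $Y$ be independent uniform signs.

*A proprietary router.* Let $g(a)=a_3a_1+(1-a_3)a_2$, with $a_1,a_2\in[-1,1]$ and $a_3\in[0,1]$. Take $a_1=\sigma$, $a_2=-\sigma$, and $a_3=\mathbf 1\{\sigma=Y\}$. Each output is independent of $Y$, yet $g(a)=Y$. Hence $\varphi(0)=1$. The server cannot do noticeably better than predicting zero, although the pooled ensemble is perfect.

*A softmax gate.* Let agent $i\in\{1,2\}$ output a value $z_i\in[-1,1]$ and a score $s_i\in[0,7]$, and let $g=(e^{s_1}z_1+e^{s_2}z_2)/(e^{s_1}+e^{s_2})$. Take $z_1=-z_2=\sigma$, an independent uniform $s_2\in\{0,\dots,7\}$, and $s_1=s_2+\sigma Y \bmod 8$. Each pair $(z_i,s_i)$ is independent of $Y$, and $g=Y\tanh(1/2)$ with probability $7/8$. Hence
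$$\varphi(0)\ge1-\tfrac78\big(1-\tanh\tfrac12\big)^2-\tfrac18\cdot4>0.24 .$$

### 4.3 Voting Ensembles

Let all outputs and targets be bits, and let $\mathrm{OPT}$ be the number of mistakes of the best tuple under a rule $g:\{0,1\}^N\to\{0,1\}$. With pooling, exponential weights makes $\mathrm{OPT}+O(\sqrt{T\log M})$ expected mistakes for every $g$; see Alon et al. (2020) for infinite families. Define
$$e(g)=\min\big\{\pi_0(g=1)+\pi_1(g=0)\big\},$$
where $\pi_0,\pi_1$ range over laws on $\{0,1\}^N$ with the same one-dimensional marginals.

**Corollary 10 (Only Weighted Majorities Can Be Federated).** *Let $\kappa\ge1$ and $M\ge C(NT)^{16}$.*

*(i) If $\kappa e(g)\ge1$, some protocol makes at most $\kappa\,\mathrm{OPT}+O(\sqrt{T\log M})$ expected mistakes on every sequence.*

*(ii) If $\kappa e(g)<1$, every protocol makes at least $\kappa\,\mathrm{OPT}+(1-\kappa e(g))T/2-2\kappa$ expected mistakes on some sequence.*

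*Thus the optimal competitive ratio is $1/e(g)$. It is finite exactly when $g$ is a linear threshold function. For the majority of an odd number $N$ of agents, it equals $(N+1)/2$.*

## 5 Conclusion and Future Work

The single function $\Phi$ determines the worst-case cost of keeping model families private, online and statically, for linear and non-linear mixtures. A Nash update attains this cost, and no amount of interaction within a budget of $M^{o(1)}$ bits improves its leading term.

Three questions remain. Our bounds are worst-case over families of a given size, so structured families, such as low-dimensional linear readouts, can be easier, and a family-by-family characterization is open. When $\log C$ is a constant fraction of $\log M$, we determine the order of the regret in general, but the leading constant only in two-agent regression. Finally, our upper bound does not cover budgets of $O(1)$ bits per round.

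## Appendix A. Proofs

### A.1 Basic Properties of $\Phi$

**Lemma 11.** *The function $\Phi$ is bounded, non-decreasing, and concave, and $\Phi(r)\le\Phi(0)+\sum_i\sqrt{r_i/2}$. For $r\in(0,\infty)^N$,*
$$\inf_{\lambda\in(0,\infty)^N}\big[\Psi(\lambda)+\langle\lambda,r\rangle\big]\le\Phi(r). \tag{5}$$

*Proof.* Boundedness and monotonicity are clear. Mixing two laws, and recording in $U$ which one was used, averages both $G$ and the conditional informations. This gives concavity.

Given a feasible $P$, apply a maximal coupling to each coordinate, conditionally on $(U,Y)$. This yields $a_i'$ whose law given $(U,Y)$ is that of $a_i$ given $U$. By the inequalities of Pinsker and Jensen, $\Pr(a_i'\ne a_i)\le\sqrt{r_i/2}$. Since $I(a_i';Y\mid U)=0$, we get $G(P)\le\Phi(0)+\sum_i\sqrt{r_i/2}$.

Finally, let $\lambda^0$ be a supergradient of $\Phi$ at the interior point $r$. It is non-negative by monotonicity. Every $P$ satisfies
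$$G(P)\le\Phi(r)+\sum_i\lambda_i^0\big(I(a_i;Y\mid U)-r_i\big).$$
Hence $\Psi(\lambda)\le\Phi(r)-\langle\lambda^0,r\rangle$ for all positive $\lambda\ge\lambda^0$. Letting $\lambda\downarrow\lambda^0$ proves (5). ∎

### A.2 Proof of Proposition 3

The value $v(y)$ is the minimum, over laws $\pi$ on $\mathcal A$ with marginals $\pi_i$, of the continuous function
$$F_y(\pi)=\mathbb E_\pi L(a,y)+\sum_i\lambda_i\,\mathrm{KL}(\pi_i\|\mu_i).$$
Let $\pi^y$ be a minimizer. The vectors $(\mathbb E_q\ell(b,y))_{y\in\mathcal Y}$ form a compact convex set, so the minimax theorem gives
$$\min_q\max_y\big[\mathbb E_q\ell(b,y)-v(y)\big]=\max_\nu\Big[\min_b\mathbb E_{Y\sim\nu}\,\ell(b,Y)-\mathbb E_{Y\sim\nu}\,v(Y)\Big].$$
Fix $\nu$, and let $P(a,y)=\nu(y)\pi^y(a)$ with $U$ constant. If $P_i$ is the law of $a_i$, then
$$\mathbb E_\nu\,\mathrm{KL}(\pi_i^Y\|\mu_i)=I(a_i;Y)+\mathrm{KL}(P_i\|\mu_i)\ge I(a_i;Y).$$
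The bracket on the right is therefore at most $G(P)-\sum_i\lambda_iI(a_i;Y)\le\Psi(\lambda)$. ∎

### A.3 Proof of Theorem 4

The objective in (3) is strictly convex in $p$. Its minimizer $p^y$ is thus unique, and it consists of the marginals of $\pi^y$. The cost (4) differs from this objective by terms that do not involve $p_i$, so $p^y$ is a Nash equilibrium.

Each $p_i^y$ has full support. Otherwise, mixing $\pi^y$ with weight $h$ on a point whose $i$th coordinate is missing would change $F_y$ by at most $\lambda_ih\log h+O(h)$, which is negative for small $h$. So $F_y$ is differentiable at $\pi^y$. Its derivative in the direction $\delta_a-\pi^y$ is non-negative, which reads
$$v(y)\le L(a,y)+\sum_i\lambda_i\log\frac{p_i^y(a_i)}{\mu_i(a_i)}\qquad\text{for all } a\in\mathcal A. \tag{6}$$

We now use the notation of Algorithm 1. Suppose that $\sum_jw_t^i(j)\le1$. Then $\sum_\alpha n_i(\alpha)\le(T+1)|\mathcal A_i|$ and $n_i(\alpha)\ge T|\mathcal A_i|\,m_i(\alpha)$, so $\mu_i\ge\frac T{T+1}m_i$. Consequently,
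$$\sum_jw_{t+1}^i(j)=\frac T{T+1}\sum_\alpha m_i(\alpha)\frac{p_i^{y_t}(\alpha)}{\mu_i(\alpha)}\le1 .$$
By induction, the weights are positive and sum to at most one in every round.

Proposition 3 and (6), applied with $a=x_t(J)$, give
$$\mathbb E\,\ell(b_t,y_t)-L(x_t(J),y_t)\le\Psi(\lambda)+\sum_i\lambda_i\Big[\log\frac{w_{t+1}^i(J_i)}{w_t^i(J_i)}+\log\Big(1+\frac1T\Big)\Big].$$
Summing over $t\le\tau$ proves the theorem. The proof does not use the normalization of the losses. ∎

### A.4 Proof of Theorem 1

**From online to static.** Given an online protocol, draw $\tau$ uniformly from $[T]$. Run the protocol on the first $\tau-1$ examples, followed by the test example. The expected test loss equals the expected average online loss on an i.i.d. sequence. The expectation of a minimum is at most the minimum of the expectations, so $T\mathcal E_T\le\mathcal R_T$.

**Part (a).** Let $r_i=(1+\log M_i)/T$. For finite $\mathcal A$ and $\mathcal Y$, Theorem 4 bounds the regret by $T(\Psi(\lambda)+\langle\lambda,r\rangle)$, and (5) gives the claim. Each report consists of $|\mathcal A_i|$ integers between $1$ and $T|\mathcal A_i|+1$.

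In general, round all outputs and targets to $1/T$-nets of $\mathcal A_i$ and $\mathcal Y$. These nets have size polynomial in $T$. Rounding changes each loss by $O(1/T)$, and restricting the game to the nets cannot increase $\Phi$ or $\Psi$.

**Part (b).** Fix $P$ with $I(a_i;Y\mid U)\le k_i/T$ for all $i$. Let $Q_i(\cdot\mid u)$ be the law of $a_i$ given $U=u$. The first step is to control the likelihood ratios of the planted outputs.

**Lemma 12 (Truncation).** *There is a law $P'$ with $G(P')\ge G(P)-\varepsilon\sum_ik_i/T$ and $P'(a_i=\alpha\mid u,y)=\rho_i'(\alpha,u,y)\,Q_i(\alpha\mid u)$ such that, for each $i$, $T$ independent samples from $P'$ satisfy*
$$\Pr\Big(\sum_{t=1}^T\log\rho_i'(a_{t,i},u_t,y_t)>(1+\varepsilon)k_i+8\varepsilon^{-2}\log(NT)\Big)\le\frac1{NT}.$$

*Proof.* Let $\rho_i=P(a_i=\alpha\mid u,y)/Q_i(\alpha\mid u)$ and $s=1+1/\varepsilon$. Obtain $P'$ by replacing $a_i$ with a fresh draw from $Q_i(\cdot\mid U)$ whenever $\rho_i>e^s$.

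Fix $i$ and drop it from the notation. Let $\mathbb E_0$ be expectation with $(U,Y)\sim P$ and $\alpha\sim Q(\cdot\mid U)$ drawn independently of $Y$ given $U$. Let $\psi(z)=z\log z-z+1\ge0$. Then $\mathbb E_0\psi(\rho)\le k/T$.

Write $\beta(u,y)$ for the conditional probability of replacement. Since $\psi(z)\ge z/\varepsilon$ for $z>e^s$, we have $\mathbb E\beta\le\varepsilon k/T$. The law of $(U,Y)$ is unchanged, so this proves the bound on $G(P')$.

With $\rho^\circ=\rho\,\mathbf 1\{\rho\le e^s\}$, we have $\rho'=\rho^\circ+\beta\le e^{s+1}$. Condition on $(u,y)$. If $\beta<1$, convexity of $z\log z$ gives
$$\mathbb E_0[\rho'\log\rho']\le\mathbb E_0[\rho^\circ\log\rho^\circ]-(1-\beta)\log(1-\beta)\le\mathbb E_0[\rho\log\rho]-s\beta+\beta\le\mathbb E_0[\rho\log\rho].$$
If $\beta=1$, then $\rho'=1$ and the outer inequality is trivial. Averaging over $(u,y)$ gives $\mathbb E_0\psi(\rho')\le k/T$.

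Let $\theta=\varepsilon^2/8$, so that $(1+\theta)e^{\theta(s+1)}\le e^{\theta(s+2)}\le e^{\varepsilon/2}\le1+\varepsilon$. For $0\le z\le e^{s+1}$,
$$z^{1+\theta}-1-(1+\theta)(z-1)\le\theta(1+\varepsilon)\,\psi(z).$$
Indeed, both sides vanish together with their first derivatives at $z=1$, and their second derivatives are ordered. Hence
$$\mathbb E_{P'}[(\rho')^\theta]=\mathbb E_0[(\rho')^{1+\theta}]\le\exp\big(\theta(1+\varepsilon)k/T\big).$$
Markov's inequality for the product over the $T$ samples finishes the proof. ∎

**Lemma 13 (Moments).** *Let $D\ge2$ be even and $DK\le M$. If $\xi_1,\dots,\xi_M\in[0,K]$ are $D$-wise independent with means at most one, then*
$$\Big\|\frac1M\sum_j(\xi_j-\mathbb E\xi_j)\Big\|_{L^D}\le2^{1/D}\sqrt{DK/M}.$$

*Proof.* Let $S=\sum_j(\xi_j-\mathbb E\xi_j)/K$ and $m=M/K$. The moment $\mathbb ES^D$ is the same as for fully independent variables, so assume independence. The bound $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{hS}\le e^{h^2m}$ for $|h|\le1$. Take $h=\sqrt{D/m}$ and use $|S|^D\le(D/(eh))^De^{h|S|}$. This yields $\mathbb ES^D\le2(Dm)^{D/2}$. Take $D$th roots and divide by $m$. ∎

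*The hard instances.* Let $D_i$ be the even number in $\{C_i+1,C_i+2\}$, and set $K_i=M_i/(4D_iN^2T^2)$. Since $D_i\le3C_i$ and $6\log2\ge1+\log12$, condition (2) implies
$$\log K_i\ge1+(1+\varepsilon)k_i+8\varepsilon^{-2}\log(NT). \tag{7}$$

Under the *null law*, the pairs $(u_t,y_t)$ are i.i.d. as in $P'$. Given these pairs, the tables $x_t^i$ are independent over $i$ and $t$. The law of $x_t^i$ depends only on $i$ and $u_t$, and its entries are $D_i$-wise independent with law $Q_i(\cdot\mid u_t)$. Fully independent entries are one valid choice.

Under the *planted law* for a tuple $J$, the triples $(u_t,a_t,y_t)$ are i.i.d. from $P'$. Given these triples, the tables are drawn independently from their null laws, conditioned on $x_t^i(J_i)=a_{t,i}$.

Both laws make $(x_t,y_t)$ i.i.d. Write $z=(u_t,y_t)_{t\le T}$, and let $V$ be the final content of the board.

**Lemma 14 (Hiding).** *For every deterministic protocol within budget, the total variation distance between the planted and null laws of $(z,V)$, averaged over a uniform $J$, is at most $2/T$.*

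*Proof.* The law of $z$ is the same in both cases, so fix $z$. Let $X^i$ collect the tables of agent $i$, and let $X^i(j)\in\mathcal A_i^T$ be the outputs of its $j$th candidate. Let $\mathbb E_0$ denote null expectation given $z$. Under this law the $X^i$ are independent, and the rows $X^i(j)$ are $D_i$-wise independent.

Let $\nu$ be the null law of $V$ given $z$. Let $\nu_{i,j,\alpha}$ be this law conditioned on $X^i(j)=\alpha$. Given the planted rows $\alpha_1,\dots,\alpha_N$, the planted law $\nu'$ of $V$ is the null law conditioned on $X^i(J_i)=\alpha_i$ for all $i$.

*Step 1: reduction to one agent.* Each bit depends only on its writer's tables and the public record. So each event $\{V=v\}$ has the form $\bigcap_i\{X^i\in E_i\}$. By independence, whenever $\nu(v)>0$,
$$\frac{\nu'(v)}{\nu(v)}=\prod_i\frac{\nu_{i,J_i,\alpha_i}(v)}{\nu(v)} .$$
We have $\mathrm{TV}(\nu,\nu')=\mathbb E_\nu(1-\nu'/\nu)_+$, and $(1-\prod_is_i)_+\le\sum_i(1-s_i)_+$ for all $s_i\ge0$. Therefore
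$$\mathrm{TV}(\nu,\nu')\le\sum_i\mathrm{TV}(\nu,\nu_{i,J_i,\alpha_i}). \tag{8}$$
Each term on the right involves one planted row, so the correlation between the agents plays no further role.

*Step 2: one agent.* Fix $i$ and drop it from the notation. Given $z$, the planted row has density $\bar\rho(\alpha)=\prod_t\rho'(\alpha_t,u_t,y_t)$ with respect to a null row. By Lemma 12 and (7), the event $\bar\rho>K$ has planted probability at most $1/(NT)$, on average over $z$.

Let $W=\bar\rho\,\mathbf 1\{\bar\rho\le K\}$. Outside that event, the average contribution of this agent to (8) is
$$\Delta=\frac1M\sum_j\mathbb E_0\big[W(X(j))\,\mathrm{TV}(\nu,\nu_{j,X(j)})\big].$$
Choose sets $\Gamma_{j,\alpha}$ of boards with $\mathrm{TV}(\nu,\nu_{j,\alpha})=\nu_{j,\alpha}(\Gamma_{j,\alpha})-\nu(\Gamma_{j,\alpha})$. For each fixed board $v$, define
$$S_v=\frac1M\sum_jW(X(j))\,\mathbf 1\{v\in\Gamma_{j,X(j)}\},\qquad \bar S_v=\mathbb E_0S_v .$$
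Conditioning the $j$th term on $X(j)$ shows that $\Delta=\mathbb E_0[S_V-\bar S_V]$.

The summands of $S_v$ are $D$-wise independent, lie in $[0,K]$, and have mean at most one. Now condition on the other agents' tables. This leaves the law of $X$ unchanged and confines $V$ to at most $2^C$ boards. Bounding the maximum of $|S_v-\bar S_v|^D$ over these boards by the sum, Lemma 13 gives
$$\Delta\le2^{(C+1)/D}\sqrt{DK/M}\le2\sqrt{DK/M}=\frac1{NT}.$$

Each agent thus contributes at most $2/(NT)$ to the average of (8). Convexity of total variation completes the proof. ∎

*Conclusion of part (b).* Fix the seed of a static protocol. Under the null law and given $u_T$, the target $y_T$ is independent of all tables and all earlier targets. Hence the expected null loss is at least $\mathbb E\min_b\mathbb E[\ell(b,Y)\mid U]$.

The server's loss is a $[0,1]$-valued function of $(z,V)$. By Lemma 14, its planted expectation, averaged over $J$, is smaller than its null expectation by at most $2/T$. After averaging over the seed, the resulting lower bound holds for some fixed $J$. Under that planted law, the tuple $J$ has risk $\mathbb E_{P'}L(a,Y)$. Thus
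$$\mathcal E_T\ge G(P')-\frac2T\ge G(P)-\frac{\varepsilon\sum_ik_i+2}{T}.$$
Taking the supremum over $P$ proves Theorem 1. ∎

### A.5 Proof of Proposition 5

Let $\mu$ be the learners' outputs in some round. By linear programming duality, there are functions $h_i^y$ on $\mathcal A_i$ with
$$\sum_ih_i^y(a_i)\le L(a,y)\ \text{ for all } a,\qquad\sum_i\mathbb E_{\mu_i}h_i^y=\mathrm{OT}_y(\mu).$$
For $i=1,\dots,N$ in turn, replace $h_i^y(\alpha)$ by $\min_{a:\,a_i=\alpha}[L(a,y)-\sum_{i'\ne i}h_{i'}^y(a_{i'})]$. This preserves feasibility and optimality, and makes the oscillation of each $h_i^y$ at most one. The server gives learner $i$ the cost vector $h_i^{y_t}-\min h_i^{y_t}$.

The optimal couplings for the different $y$ all have marginals $\mu$. The argument of Section A.2 therefore gives a distribution $q$ with $\mathbb E_q\ell(b,y)\le\mathrm{OT}_y(\mu)+\Phi(0)$ for every $y$. Sum over the rounds, apply each learner's guarantee, and use dual feasibility at the comparator's outputs. ∎

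### A.6 Proof of Proposition 6

Let $n=\lceil\log_2(M_i(T+1)|\mathcal A_i|)\rceil$, which is $O(\log M_i)$ by (2). Round the entries of $\frac T{T+1}Q_i(\cdot\mid u)$ up to multiples of $2^{-n}$. They sum to at most one. Adding the missing mass to any entry gives a law $\tilde Q_i\ge\frac T{T+1}Q_i$.

Use $\tilde Q_i$ in place of $Q_i$ in the null and planted laws. The density $\bar\rho$ grows by a factor of at most $(1+1/T)^T\le e$, which the extra $1$ in (7) absorbs.

Identify $[M_i]$ with a subset of the field with $2^n$ elements. Let $Z_t^i$ consist of the list $\tilde Q_i(\cdot\mid u_t)$ and a uniformly random polynomial $h$ of degree less than $D_i$ over this field. The readout $f_i(Z_t^i,j)$ reads $h(j)$ as an $n$-bit number and returns the corresponding quantile of $\tilde Q_i(\cdot\mid u_t)$. These outputs are $D_i$-wise independent with law $\tilde Q_i(\cdot\mid u_t)$, which is all that Lemma 14 needs. Its proof is unchanged when $X^i$ collects the feature vectors and each row $X^i(j)$ is computed from them. ∎

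### A.7 Proof of Theorem 7

Round to $1/T$-nets as in Section A.4, at a total cost of $O(1)$. Run Algorithm 1, and let $b_t^0$ be the mean of the server's distribution. By convexity, Theorem 4 also holds for $b_t^0$.

Fix thresholds $H_i\in[1,M_i]$. Agent $i$ *publishes* candidate $j$ in the first round in which $w_t^i(j)>1/H_i$. In that round and all later ones it writes $x_t^i(j)$, listing its published candidates in order of publication. Its weights sum to at most one, so it publishes at most $TH_i$ candidates.

Agent 2 keeps one expert for each of the $M_1$ possible positions in agent 1's list and each $j_2\in[M_2]$. This expert predicts $b_t^0$ until the position is filled by some $j_1$, and $g(x_t^1(j_1),x_t^2(j_2))$ from then on. Agent 2 runs the aggregating algorithm on these $M_1M_2$ experts and writes its prediction to precision $1/T$. Agent 1 acts symmetrically. The server runs the aggregating algorithm on these two predictions and $b_t^0$. Its loss exceeds that of $b^0$, and that of each expert, by at most $2\log(M_1M_2)+O(1)$.

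Agent $i$ writes at most $T^{c'}H_i$ bits for a constant $c'$, so we may take $H_i=C_iT^{-c'}$.

Fix $J$. Let $\sigma$ be the first round in which $J_1$ or $J_2$ is published, with $\sigma=T+1$ if there is none. Then $\sigma\ge2$, and $w_{\sigma-1}^i(J_i)\le1/H_i$ for both agents. Also $\Psi(\lambda)\ge0$, as a point mass with $Y=g(a)$ shows. By Theorem 4, the regret of $b^0$ against $J$ over the first $\sigma-2$ rounds is at most
$$T\Psi(\lambda)+\sum_i\lambda_i\big(1+\log(M_i/H_i)\big).$$
Round $\sigma-1$ costs at most $4$. If $\sigma\le T$, one of the experts follows $b^0$ before round $\sigma$ and agrees with $J$ from round $\sigma$ on. Choosing $\lambda$ by (5) completes the proof. ∎

### A.8 Proofs of Corollaries

**Corollary 2.** Concavity and $\varphi(0)\ge0$ give $\varphi(\theta r)\ge\theta\varphi(r)$ for $\theta\in[0,1]$. With non-degeneracy and monotonicity, this implies $\varphi(1)>0$ and
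$$S:=T\varphi(\log M/T)\ge\varphi(1)\log M .$$
Theorem 1(a) gives $\mathcal R_T\le(1+1/\log M)S+c$. If $k_i=\theta\log M$ satisfies (2), then Theorem 1(b) gives
$$T\mathcal E_T\ge\theta\big(1-\varepsilon N/\varphi(1)\big)S-2 .$$
For (i), fix $\varepsilon$ and take $\theta=1-\varepsilon$. Condition (2) holds for large $T$, because $\log T\le\log C=o(\log M)$. Then let $\varepsilon\to0$. For (ii), take $\theta=\gamma/4$ and $\varepsilon=\min\{1,\varphi(1)/(2N)\}$. Condition (2) holds once $c_\gamma$ is large enough. ∎

**Corollary 8.** Condition on $U$. The advantage is then
$$\operatorname{Var}Y-\mathbb E(g-Y)^2=2\operatorname{Cov}(g,Y)-\mathbb E(g-\mathbb EY)^2\le\frac2N\sum_i\operatorname{Cov}(a_i,Y).$$
By the Cauchy–Schwarz and Pinsker inequalities, $\operatorname{Cov}(a_i,Y)^2\le\operatorname{Var}(\mathbb E[a_i\mid Y])\le2I(a_i;Y)$. Averaging over $U$ gives $\varphi(r)\le\sqrt{8r}$.

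For the reverse inequality, fix $n$ and let $z_s=-1+2s/n$. Let $Y$ be a uniform sign. With probability $1-nh$, let $(a_1,a_2)$ be uniform on $\{(1,-1),(-1,1)\}$. Otherwise, draw $s$ uniformly from $\{0,\dots,n-1\}$ and set
$$(a_1,a_2)=\begin{cases}(z_{s+1},-z_s)&\text{if }Y=1,\\(z_s,-z_{s+1})&\text{if }Y=-1.\end{cases}$$
All odd-numbered agents copy $a_1$, and all even-numbered agents copy $a_2$. Then $g=0$ in the first case and $g=Y/n$ in the second, so $G=(2-1/n)h$.

Given $Y$, each $a_i$ puts mass $h$ on every interior grid point, mass $(1-nh)/2+h$ on $Y$, and mass $(1-nh)/2$ on $-Y$. Hence $I(a_i;Y)\sim h^2/2$ as $h\to0$. Thus $\liminf_{r\to0}\varphi(r)/\sqrt{2r}\ge2-1/n$ for every $n$, which proves $\varphi(r)\sim\sqrt{8r}$.

Part (i) follows from Corollary 2(i). Part (ii) follows from Theorem 7 and from Theorem 1(b) with $k_i=(1-\varepsilon)(1-\gamma)\log M$. In both, the additive terms are $O(\log M)=o(\sqrt{T\log M})$. ∎

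**Corollary 9.** A point mass with $Y=g(a)$ gives $\varphi(0)\ge0$. Taking $Y=g(a)$, with $a$ uniform on two points of different value, gives $\varphi(1)>0$. By Corollary 2(ii), it remains to find the order of $\varphi$ on $[0,1]$.

If $\varphi(0)>0$, then $\varphi=\Theta(1)$. If $g$ depends only on $a_i$, then Pinsker's inequality gives
$$G(P)\le\mathbb E\operatorname{Var}\big(\mathbb E[Y\mid a_i,U]\,\big|\,U\big)\le2I(a_i;Y\mid U),$$
so $\varphi(r)=\Theta(r)$. In the remaining case, Lemma 11 gives $\varphi(r)=O(\sqrt r)$, and we prove a matching lower bound.

Write $\mathcal A=\mathcal S\times\mathcal S'$, where $\mathcal S$ is the output set of one agent and $g$ depends on both factors. Both factors are connected. We claim that some level set $\{g=\eta\}$ with $|\eta|<1$ is not a product set.

Suppose otherwise. Let $O$ be the open, non-empty set of those $s$ for which $g(s,\cdot)$ is non-constant. Fix $s'$ such that $g(\cdot,s')$ is non-constant. For $s\in O$, the non-degenerate intervals $g(s,\mathcal S')$ and $g(\mathcal S,s')$ both contain $g(s,s')$. Any common value in $(-1,1)$ equals $g(s,s')$, by the product property. So the intervals meet only at $g(s,s')$, which is therefore an endpoint of $g(\mathcal S,s')$ and lies in $(-1,1)$.

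Fix $s\in O$ and put $\eta=g(s,s')$. Since $g(\cdot,s')$ takes at most two values on $O$, the set $O_0=\{\tilde s\in O:g(\tilde s,s')=\eta\}$ is open. It is neither empty nor all of $\mathcal S$, so it has a boundary point $s^*\notin O_0$. By continuity $g(s^*,s')=\eta$. Hence $s^*\notin O$, and $g(s^*,\cdot)\equiv\eta$. The product property now gives $g(s,\cdot)\equiv\eta$, which contradicts $s\in O$. This proves the claim.

There are thus points $a^0,a^1$ of value $\eta$, and a point $a^\times$ with $g(a^\times)\ne\eta$ and $a_i^\times\in\{a_i^0,a_i^1\}$ for every $i$. By symmetry, assume $g(a^\times)>\eta$. Let $Y\in\{-1,1\}$ have mean $\eta$. Draw $a$ independently and uniformly from $\{a^0,a^1\}$. When $Y=1$, replace it by $a^\times$ with probability $h$. Then
$$G=h\cdot\frac{1+\eta}2\Big[(1-\eta)^2-\big(1-g(a^\times)\big)^2\Big],$$
a positive constant times $h$. Given $Y$, each $a_i$ is constant, uniform on two values, or has probabilities $(1\pm h)/2$ on them. Comparing with the uniform law gives $I(a_i;Y)\le h^2$. Hence $\varphi(r)=\Omega(\sqrt r)$. ∎

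**Corollary 10.** Use the game $\ell(b,y)=\mathbf 1\{b\ne y\}$ and $L(a,y)=\kappa\,\mathbf 1\{g(a)\ne y\}$, whose losses lie in $[0,\kappa]$. To compute $\Phi(0)$, we may take $U$ constant. Let $\nu_y=\Pr(Y=y)$, and let $\pi_y$ be the law of $a$ given $Y=y$. The constraint says that $\pi_0$ and $\pi_1$ have equal marginals. Then
$$G=\min(\nu_0,\nu_1)-\kappa\big[\nu_0\,\pi_0(g=1)+\nu_1\,\pi_1(g=0)\big]\le\min(\nu_0,\nu_1)\big(1-\kappa e(g)\big),$$
with equality for $\nu_0=1/2$ and an optimal pair. Part (i) follows from Theorem 1(a) and Lemma 11. Part (ii) follows from Theorem 1(b) with $k=0$ and $\varepsilon=1$.

We have $e(g)=0$ exactly when the convex hulls of $g^{-1}(0)$ and $g^{-1}(1)$ intersect. By the separating hyperplane theorem, this happens exactly when $g$ is not a linear threshold function.

For majority with $N=2m-1$, let $s$ be the common mean of $\sum_ia_i$ under $\pi_0$ and $\pi_1$. Then
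$$m\big(1-\pi_1(g=0)\big)\le s\le m-1+m\,\pi_0(g=1),$$
so $e(g)\ge1/m$. For equality, let $\pi_0$ be uniform on the vectors of weight $m-1$. Let $\pi_1$ be the zero vector with probability $1/m$, and uniform on the vectors of weight $m$ otherwise. ∎

## Appendix B. The Algorithm

**Algorithm 1 (Federation by Nash Updates).** The inputs are the horizon $T$ and penalties $\lambda\in(0,\infty)^N$. Each agent starts from $w_1^i(j)=1/M_i$. In round $t=1,\dots,T$:

1. **Report.** For each $\alpha\in\mathcal A_i$, agent $i$ computes $m_i(\alpha)=\sum_{j:\,x_t^i(j)=\alpha}w_t^i(j)$ and writes the integer $n_i(\alpha)=1+\lfloor T|\mathcal A_i|\,m_i(\alpha)\rfloor$. Its report is $\mu_i=n_i/\sum_\alpha n_i(\alpha)$.
2. **Solve the game.** For each $y\in\mathcal Y$, the server computes $v(y)$ and the equilibrium $p^y$ from (3).
3. **Predict.** The server draws $b_t$ from a distribution $q$ that minimizes $\max_y[\mathbb E_q\ell(b,y)-v(y)]$.
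4. **Update.** After $y_t$ is revealed, agent $i$ sets
$$w_{t+1}^i(j)=\frac T{T+1}\;w_t^i(j)\;\frac{p_i^{y_t}(x_t^i(j))}{\mu_i(x_t^i(j))}.$$

Agent $i$ performs $O(M_i+|\mathcal A_i|)$ arithmetic operations per round. The optimization problems in Steps 2 and 3 are convex, and their size does not depend on the numbers of candidates.
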